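# How Gaussian can a well-fitting estimator be? Sharp bounds for sparse regression with Gaussian design

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging debiased Lasso estimators has been proposed as a way to obtain Gaussian coordinates and a small in-sample prediction loss from one estimator. We study how well any estimator can do both, in $s$-sparse regression with Gaussian design and known noise level. Suppose that $p/n\to\infty$ and that the design covariance is well conditioned with a sparse inverse. If the loss is $O_{\mathbb P}(p/n)$, then the efficient normal approximation has error at least $(1/3-o(1))\,n/p$, in the worst case over coordinates, intervals and sparse parameters. For identity covariance and $(p/n)s\log p=o(\sqrt n)$, the constant $1/3$ is attained by a randomized estimator with exactly the fitted values of the Lasso. In that setting we also find the best constant for every loss level $(p/n)^a$ with $0\le a<2$. For identity covariance, $s\log p=o(\sqrt n)$ and $p/n$ tending to a finite limit above one, we obtain the exact frontier between asymptotic variance and loss.

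**Keywords:** Debiased Lasso, Lower Bounds, Model Averaging, Normal Approximation, Prediction Loss.

## 1 Introduction

A regression with more predictors than observations is usually asked to fit the mean response and to give confidence intervals for the coefficients. The Lasso (Tibshirani, 1996) does the first task well. The debiased Lasso of Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014) was designed for the second.

Léonard, Pircalabelu and von Sachs (2025), henceforth LPS, seek one estimator for both tasks. They average debiased Lassos along the regularization path, with weights chosen by a Mallows criterion. Their theorems state that the average is asymptotically Gaussian and that its in-sample loss is asymptotically the smallest over all weight vectors. This benchmark contains only averages of debiased Lassos, and their bound on the loss is $O_{\mathbb P}(p\log p/n)$. It leaves open whether another estimator could be equally Gaussian and fit as well as the Lasso.

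Existing lower bounds concern other questions. Cai and Guo (2017) and Javanmard and Montanari (2018) bound the length of an interval for one coefficient. Janková and van de Geer (2018) and Bellec and Zhang (2022) give efficiency bounds. These results impose no constraint on the fit. Closer in spirit, Pötscher (2009) shows that confidence sets built around sparse estimators must be large, Derumigny and Schmidt-Hieber (2023) prove bias–variance trade-offs in sparse models, and Bickel and Ritov (2003) ask when a rate-optimal estimator also gives efficient plug-in estimates. The additional difficulty here is that the design has a large kernel. An estimator that fits well need not be sparse, or even close to the true parameter.

In this paper, we bound what all estimators can achieve. When $p/n\to\infty$, asymptotic normality and the Lasso fit turn out to be compatible, but the accuracy of the normal approximation is limited. For well-conditioned Gaussian designs with a sparse precision matrix, its worst-case error is at least $(1/3-o(1))n/p$. For identity covariance and $(p/n)s\log p=o(\sqrt n)$, we construct an estimator that attains this bound. Allowing the loss to grow from the Lasso rate all the way to $p/n$ does not lower the constant. When $p/n$ has a finite limit above one and the covariance is the identity, the two goals are incompatible. We then compute the smallest loss for each asymptotic variance, under the sparsity condition of LPS. To our knowledge, these are the first sharp bounds for this problem.

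Section 2 sets up the problem and Section 3 describes the construction. Section 4 states the results and proves the main lower bound. Section 5 concludes, and Section 6 contains the remaining proofs.

## 2 Framework

We observe
$$Y=X\beta+\epsilon,\qquad \epsilon\sim\mathcal N(0,I_n),$$
where $X$ is an $n\times p$ matrix, independent of $\epsilon$, with independent $\mathcal N(0,\Sigma)$ rows. The noise level is known and scaled to one. The columns are scaled so that $\Omega=\Sigma^{-1}$ has unit diagonal, and $s_\Omega$ is the largest number of nonzero entries in a column of $\Omega$. Throughout, $p\ge n$, $s\ge1$ and
$$\gamma:=p/n,\qquad \rho_n:=s\log p/\sqrt n,\qquad \mathcal B_s:=\{\beta:\|\beta\|_0\le s\}.$$
Estimators may depend on $\Sigma$, on $s$ and on independent randomization.

For an estimator $\hat\beta$, put $u=\sqrt n(\hat\beta-\beta)$. The loss is the one analyzed in Theorem 2 of LPS,
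$$L_n(\hat\beta):=\|X(\hat\beta-\beta)\|^2/n=\|Xu\|^2/n^2 .$$
The error of the normal approximation with variance $v$ is
$$\delta_n(\hat\beta;v):=\sup_{\beta\in\mathcal B_s}\ \max_{j\le p}\ \sup_{I}\ \big|\mathbb P_\beta(u_j\in I)-\mathbb P(\sqrt v Z\in I)\big|,$$
where $Z\sim\mathcal N(0,1)$ and $I$ ranges over intervals. This is the largest gap between the actual and nominal coverage of a one-sided or two-sided Wald interval. The efficient variance is $v=1$, and we write $\delta_n(\hat\beta)=\delta_n(\hat\beta;1)$.

Let $\tilde\beta$ be the Lasso, which minimizes $\|Y-Xb\|^2/n+\lambda\|b\|_1$. We take $\lambda=C_\lambda\sqrt{(\log p)/n}$ with $C_\lambda$ a sufficiently large constant. Its support is $\hat S$ and its residual is $r=Y-X\tilde\beta$. The debiased Lasso $\hat\beta^d=\tilde\beta+\Omega X^Tr/n$ satisfies
$$\sqrt n(\hat\beta^d-\beta)=W+\Delta,\qquad W:=\Omega X^T\epsilon/\sqrt n,\qquad \Delta:=\sqrt n(I_p-\Omega\hat\Sigma)(\tilde\beta-\beta),$$
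where $\hat\Sigma=X^TX/n$.

We use the following standard bounds. Suppose that the eigenvalues of $\Sigma$ are bounded away from zero and infinity and that $\rho_n\to0$. Then, with probability $1-O(1/p)$ uniformly over $\mathcal B_s$,
$$\|\tilde\beta-\beta\|^2+L_n(\tilde\beta)\le C\frac{s\log p}{n},\quad |\hat S|\le Cs,\quad \|X_{\hat S}\|_{op}\le C\sqrt n,\quad \|\Delta\|_\infty\le C\rho_n. \tag{1}$$
See Bickel et al. (2009), Raskutti et al. (2010), Belloni and Chernozhukov (2013) and van de Geer et al. (2014). Since $W_j\mid\epsilon\sim\mathcal N(0,\|\epsilon\|^2/n)$, it follows that
$$\delta_n(\hat\beta^d)=O(\rho_n). \tag{2}$$

As a motivating example, take $\Sigma=I_p$, $\rho_n\to0$ and $p=2n$, the ratio in the main simulations of LPS. Table 1 gives the smallest limiting loss of an estimator with $\delta_n(\hat\beta;v)\to0$. For comparison, the limiting loss is $0$ for the Lasso and $1$ for any interpolator.

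| Asymptotic variance $v$ | 1 | 1.1 | 1.25 | 1.5 | $\ge2$ |
|---|---|---|---|---|---|
| Smallest limiting loss | 6 | 4.72 | 4.34 | 4.10 | 4 |

*Table 1: Values of the frontier in Theorem 3 for $p=2n$.*

The letters $c,C$ denote positive constants that do not depend on $n$. Vectors indexed by a subset are extended by zeros. For $x\ne0$, $Q(x)$ is a matrix whose columns form an orthonormal basis of $x^\perp$. All bases and minimizers are chosen measurably.

## 3 Proposed procedure

A simple device already shows that a good fit costs at most $n/p$ in coverage.

**Proposition 1.** *For any estimators $\hat\beta^{(1)}$ and $\hat\beta^{(2)}$, there is an estimator $\hat\beta$ with $X\hat\beta=X\hat\beta^{(2)}$ almost surely and $\delta_n(\hat\beta)\le\delta_n(\hat\beta^{(1)})+n/p$.*

*Proof.* Draw a uniform set $T$ of $n$ coordinates. The matrix $X_T$ is almost surely invertible. Add $X_T^{-1}X(\hat\beta^{(2)}-\hat\beta^{(1)})$ to the coordinates of $\hat\beta^{(1)}$ in $T$. Each coordinate changes with probability at most $n/p$. □

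To reach the optimal constant, we make large changes to only about $n/3$ coordinates and finish with a small Gaussian perturbation. For the rest of this section, $\Sigma=I_p$. Put
$$V=X^Tr/\sqrt n,\qquad J=\hat S^c,\qquad Q=Q(r),\qquad \Gamma=Q^TX_J .$$
The optimality conditions of the Lasso give $\|V\|_\infty\le\sqrt n\lambda/2$, and $r\ne0$ almost surely. For every $f\in\mathbb R^p$,
$$\|Xf\|^2=\frac{n}{\|r\|^2}(V^Tf)^2+\|Q^TXf\|^2. \tag{3}$$
Since $\hat\beta^d=\tilde\beta+V/\sqrt n$, we want a vector $f$ that resembles $V$ and makes both terms small.

For $0<\kappa<1/2$, let $k=\lfloor\kappa n\rfloor$. If $H$ has at least $k$ columns, let $\mathrm{sel}_\kappa(H)$ minimize $\|Hx\|$ over
$$\mathcal X_\kappa=\{x\ge0:\ \|x\|_0\le k,\ \|x\|=1,\ \|x\|_1\ge\sqrt k/2\}.$$
Ties are broken after a uniformly random permutation of the columns.

Fix $\kappa_1,\kappa_2\in(0,1/2)$. For large $\gamma$, set $\eta=1/\log\gamma$ and $\tau^2=\eta^{1/4}/\gamma$. The procedure starts with three operations.

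1. *Split the coordinates.* Let $J_0=\{j\in J:|V_j|\ge\eta\}$, and return the Lasso if $|J_0|<p/2$. Draw uniformly two disjoint subsets $A_1,A_2$ of $J_0$, each of size $\lceil\eta p\rceil$. Let $D=J\setminus(A_1\cup A_2)$. Draw $\nu$ with independent $\mathcal N(0,\tau^2)$ entries on $D^c$ and zeros on $D$.

2. *Cancel the vector $y=\Gamma_DV_D$.* Let $\xi=\Gamma^Ty/\|y\|$ and $A_1'=\{j\in A_1:\xi_j\ge1\}$. With $x=\mathrm{sel}_{\kappa_1}(Q(y)^T\Gamma_{A_1'})$, put
$$c_1=-\frac{\|y\|}{\xi^Tx}\,x .$$
Take $c_1=0$ if $A_1'$ has too few elements.

3. *Cancel the first term of (3).* Let $x'$ be the result of applying $\mathrm{sel}_{\kappa_2}$ to the columns $\mathrm{sign}(V_j)\Gamma_j$, $j\in A_2$. Put
$$c_{2,j}=-\frac{V^T(V+\nu+c_1)}{\sum_{i\in A_2}|V_i|x_i'}\ \mathrm{sign}(V_j)\,x_j',\qquad j\in A_2 .$$

The vector $f_0=V+\nu+c_1+c_2$ satisfies $V^Tf_0=0$.

### 3.1 Choice of the dense correction

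Let $z=Q^TXf_0$, $U=Q(V_D)$ and $H=\Gamma_DU$. Independently draw a radius $R$ with $R^2\sim\tau^2\chi^2_{|D|-1}$ and a Haar orthogonal matrix $O$ of order $|D|-1$. Define
$$\hat w\in\arg\min_{\|w\|=R}\|z+HOw\|,\qquad d=UO\hat w,\qquad f=f_0+d,\qquad \hat\beta^\star=\tilde\beta+f/\sqrt n, \tag{4}$$
where $\hat w$ is a function of $(z,HO,R)$. By construction $V^Td=0$. When $H$ has a nontrivial kernel, the minimum over the sphere equals the minimum over the ball, so
$$\|Q^TXf\|=\min_{\|w\|\le R}\|z+Hw\|. \tag{5}$$

**Remark 1.** The purpose of $\hat\beta^\star$ is to show that the lower bound is sharp. It requires a combinatorial search, and we do not recommend it for data analysis.

## 4 Theoretical properties

We use two sets of conditions.

**Assumption 1.** *The eigenvalues of $\Sigma$ are bounded away from zero and infinity, and $s_\Omega\le s$.*

**Assumption 2.** *$\Sigma=I_p$ and $\gamma\rho_n\to0$.*

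For bounded $\gamma$, the rate in Assumption 2 is the sparsity condition of LPS. The assumption also allows $p=n^{1+t}$ with $0<t<1/2$ and $s=o(n^{1/2-t}/\log n)$. By (2), it makes the coverage error of the debiased Lasso $o(n/p)$.

We first split the design along the noise. Let $g=X^T\epsilon/\|\epsilon\|$ and $G=Q(\epsilon)^TX$. Then $\epsilon$, $g$ and $G$ are independent, $g\sim\mathcal N(0,\Sigma)$, and $G$ has $n-1$ independent $\mathcal N(0,\Sigma)$ rows. Moreover $W=(\|\epsilon\|/\sqrt n)\,\Omega g$ and
$$n^2L_n(\hat\beta)=(g^Tu)^2+\|Gu\|^2. \tag{6}$$
Under Assumption 1, concentration of chi-square variables and the usual bound on the norm of a Gaussian matrix give
$$g^TW=(1+o_{\mathbb P}(1))p,\qquad \|GW\|^2=(1+o_{\mathbb P}(1))np,\qquad \|g\|+\|G\|_{op}=O_{\mathbb P}(\sqrt p). \tag{7}$$
These identities determine the loss of the estimator of LPS.

**Proposition 2.** *Under Assumption 1 with $s_\Omega\log p=o(n)$, let $\hat\Omega$ be the node-wise estimator, tuned as in van de Geer et al. (2014). If $\|u-\hat\Omega X^T\epsilon/\sqrt n\|_\infty=o_{\mathbb P}(1)$, then $L_n(\hat\beta)=(1+o_{\mathbb P}(1))\,\gamma(1+\gamma)$.*

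The hypothesis on $u$ is the conclusion of Theorem 1 of LPS. Suppose that $\rho_n\to0$ and that the grid consists of finitely many sufficiently large multiples of $\sqrt{(\log p)/n}$. Then the hypothesis holds for every choice of weights, and all choices have the same loss to first order.

Our main result requires no expansion. Define
$$\kappa(a):=\min\Big\{\frac13,\ \frac{2-a}{4-a}\Big\},\qquad 0\le a<2,$$
so that $\kappa(a)=1/3$ for all $a\le1$.

**Theorem 1.** *Under Assumption 1, let $\gamma\to\infty$ and $0\le a<2$. If an estimator satisfies $L_n(\hat\beta)=O_{\mathbb P}(\gamma^a)$ along some sequence of parameters in $\mathcal B_{s-s_\Omega}$, then*
$$\liminf_{n\to\infty}\ \frac pn\,\delta_n(\hat\beta)\ \ge\ \kappa(a).$$

It is enough that the loss be small at $\beta=0$. The proof uses the following quantitative relative of the convolution theorem of Hájek (1970).

**Lemma 1.** *Fix $v>0$ and $\zeta>0$. Suppose that $\delta_n(\hat\beta;v)\le\delta$ with $0<\delta\le1/2$, and let $\beta\in\mathcal B_{s-s_\Omega}$. Let $\bar u_j$ be $u_j$ clipped to $[-B,B]$, where $B=2\sqrt{v\log(1/\delta)}$. Then, for every $j$,*
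$$\mathbb P_\beta(u_j\ne\bar u_j)\le\delta+\delta^2,\qquad |\mathbb E_\beta\bar u_j^2-v|+|\mathbb E_\beta\bar u_jW_j-1|\le C_{v,\zeta}\,\delta^{1-\zeta}.$$

*Proof.* The first bound follows from $\mathbb P(|\sqrt vZ|>B)\le\delta^2$. Writing $\mathbb E_\beta\bar u_j^2=\int_0^{B^2}\mathbb P_\beta(u_j^2>t)\,dt$ gives $|\mathbb E_\beta\bar u_j^2-v|\le B^2\delta+2v\delta^2$.

Now hold $\beta$ fixed, so that $\bar u_j$ is a statistic. For $h\in\mathbb R$, the vector $\beta_h=\beta+h\Omega e_j/\sqrt n$ lies in $\mathcal B_s$, and its $j$th entry is $\beta_j+h/\sqrt n$. Put
$$\phi(h)=\mathbb E_{\beta_h}\bar u_j-\mathbb E\,\mathrm{clip}_B(h+\sqrt vZ).$$
The definition of $\delta_n$ gives $\|\phi\|_\infty\le2B\delta$.

Given $X$, we have $Y\sim\mathcal N(X\beta+hx,I_n)$ under $\beta_h$, where $x=X\Omega e_j/\sqrt n\sim\mathcal N(0,I_n/n)$. The $k$th derivative in $h$ of this conditional density has $L^1$ norm at most $\sqrt{k!}\,\|x\|^k$, whose mean is bounded in $n$. The second term of $\phi$ is treated in the same way. Hence $\|\phi^{(k)}\|_\infty\le C_{k,v}B$, and
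$$\phi'(0)=\mathbb E_\beta\bar u_jW_j-\mathbb P(|\sqrt vZ|\le B).$$
The inequality of Kolmogorov (1949) states that $\|\phi'\|_\infty\le C_k\|\phi\|_\infty^{1-1/k}\|\phi^{(k)}\|_\infty^{1/k}$ for $k\ge2$. Thus $|\phi'(0)|\le CB\delta^{1-1/k}$, and it remains to take $k>1/\zeta$. □

*Proof of Theorem 1.* We show that the few coordinates that are clipped must form an approximate null vector of $G$, and that $G$ has no such vector with fewer than about $\kappa(a)n$ entries.

Let $b=1-\max(a,1)/2\in(0,1/2]$, so that $\kappa(a)=b/(1+b)$. If the claim fails, then $\delta_n(\hat\beta)\le\kappa'/\gamma$ along a subsequence, for some $0<\kappa'<\kappa(a)$. Choose $\kappa\in(\kappa',\kappa(a))$ and $\zeta>0$ with
$$\kappa/(1-\kappa)<b-3\zeta. \tag{8}$$

*Step 1: Decomposition of the error.* Apply Lemma 1 with $v=1$ and $\delta=\kappa'/\gamma$, and write
$$u=W+(\bar u-W)+\omega,\qquad \omega=u-\bar u .$$
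Since $\mathbb EW_j^2=1$, we have $\mathbb E(\bar u_j-W_j)^2\le C\gamma^{-1+2\zeta}$. Therefore
$$\|\bar u-W\|=O_{\mathbb P}(\sqrt n\,\gamma^\zeta). \tag{9}$$
Also $\mathbb E\|\omega\|_0\le(\kappa'+o(1))n$. By Markov's inequality, the event $\mathcal A=\{\|\omega\|_0\le\kappa n\}$ has probability at least $1-\kappa'/\kappa-o(1)$.

*Step 2: The vector $\omega$ is long.* By (6) and the hypothesis on the loss,
$$|g^Tu|+\|Gu\|=O_{\mathbb P}(n\gamma^{1-b})=o_{\mathbb P}(p).$$
With (7) and (9), this gives $g^T\omega=-(1+o_{\mathbb P}(1))p$. On the other hand,
$$\max_{|T|\le n}\|g_T\|^2\le nt+\sum_jg_j^2\mathbf 1\{g_j^2>t\}=O_{\mathbb P}(n\log\gamma),$$
because the sum has mean at most $n$ when $t=C\log\gamma$ with $C$ large. By the Cauchy–Schwarz inequality, $\|\omega\|\ge\sqrt n\,\gamma^{1-\zeta}$ on $\mathcal A$, outside an event of probability $o(1)$.

*Step 3: The vector $G\omega$ is short.* Since $b\le1/2$,
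$$\|G\omega\|\le\|Gu\|+\|GW\|+\|G\|_{op}\|\bar u-W\|=O_{\mathbb P}(n\gamma^{1-b}+n\gamma^{1/2+\zeta})=o_{\mathbb P}(n\gamma^{1-b+2\zeta}).$$
Put $\theta=\gamma^{-(b-3\zeta)}$ and $k=\lfloor\kappa n\rfloor$. We have shown that, with probability bounded away from zero, some set $T$ of size $k$ satisfies $\sigma_{\min}(G_T)\le\theta\sqrt n$.

*Step 4: No such set exists.* For a standard Gaussian $m\times k$ matrix with $m\ge k\ge2$, Chen and Dongarra (2005, proof of Lemma 4.1) show that
$$\mathbb P(\sigma_{\min}\le t\sqrt m)\le\frac{(tm)^{m-k+1}}{(m-k+1)!}.$$
We apply this to $G_T\Sigma_{TT}^{-1/2}$ with $m=n-1$. The probability of the event in Step 3 is then at most
$$\binom pk(C\theta)^{n-k}\le C^n\,\gamma^{\,n\{\kappa-(1-\kappa)(b-3\zeta)\}} .$$
By (8) this tends to zero, a contradiction. □

The exponent $\kappa/(1-\kappa)$ in Step 4 is known from the bounds on restricted isometry constants of Bah and Tanner (2014, Theorem 3).

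Under Assumption 1, with $\gamma\to\infty$ and $\gamma\rho_n\to0$, Proposition 1 and (2) show that the order $n/p$ is attained with the Lasso fit. The next theorem shows that the constants are also exact for identity covariance.

**Theorem 2.** *Under Assumption 2, let $\gamma\to\infty$.*

1. *There is an estimator with $X\hat\beta=X\tilde\beta$ and $(p/n)\,\delta_n(\hat\beta)\to1/3$.*
2. *For each $1<a<2$, there is an estimator with $\inf_{\beta\in\mathcal B_s}\mathbb P_\beta(L_n(\hat\beta)\le\gamma^a)\to1$ and $(p/n)\,\delta_n(\hat\beta)\to(2-a)/(4-a)$.*

The proof, given in Section 6, has two main ingredients. The first is that $\Gamma$ remains almost exactly Gaussian after conditioning on the Lasso and on its debiased version, so no sample splitting is needed. The second is a converse to Step 4 with prescribed signs.

When $p/n$ stays bounded, the fraction of coordinates that would have to change no longer vanishes. A larger variance lowers the loss, but only down to a positive limit.

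**Theorem 3.** *Let $\Sigma=I_p$, $p/n\to\gamma_0\in(1,\infty)$ and $v\ge1$. Define*
$$F(v):=\gamma_0^2+\gamma_0\Big(\sqrt v-\sqrt{\gamma_0(v-1)}\Big)_+^2 .$$

1. *If $\delta_n(\hat\beta;v)\to0$ and $\mathbb P_\beta(L_n(\hat\beta)\le\ell)\to1$ along some sequence of parameters in $\mathcal B_{s-1}$, then $\ell\ge F(v)$.*
2. *If $\rho_n\to0$, there is an estimator with $\delta_n(\hat\beta;v)\to0$ and $L_n(\hat\beta)\le F(v)+o_{\mathbb P}(1)$ uniformly over $\mathcal B_s$.*

The value $F(1)=\gamma_0(1+\gamma_0)$ is the loss in Proposition 2. In this regime, therefore, the loss of the LPS estimator cannot be improved by any estimator with $\delta_n\to0$. A single debiased Lasso already achieves it.

**Remark 2.** It matters that the loss is evaluated on the observed design. By Lemma 1, $\delta_n(\hat\beta)\to0$ forces $\mathbb E_\beta\|\hat\beta-\beta\|^2\ge(1-o(1))p/n$ on $\mathcal B_{s-s_\Omega}$. The Lasso rate is thus out of reach for the prediction risk at a new design point.

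## 5 Conclusion

We have determined how far the combination sought by LPS can be taken for identity covariance under Assumption 2. If $p/n$ has a finite limit above one, an asymptotically Gaussian estimator cannot have limiting loss below the square of that limit. If $p/n$ diverges, the Lasso fit is available, and its exact price is a coverage error of $(1/3+o(1))\,n/p$.

Some questions remain. For known correlated designs under Assumption 1, with $\gamma\to\infty$ and $\gamma\rho_n\to0$, we place the best constant for the Lasso fit only between $1/3$ and $1$. We do not know whether $1/3$ can be attained in polynomial time. Finally, Theorem 1 remains valid when $\gamma\rho_n$ does not vanish, but we do not claim that it is sharp there.

## 6 Supplementary material

### Proofs

*Proof of Proposition 2.* Theorem 2.2 of van de Geer et al. (2014) and its proof give, in the entrywise norm,
$$\|\hat\Omega\hat\Sigma\hat\Omega^T-\Omega\|_\infty=o_{\mathbb P}(1),\qquad \|\hat\Omega\hat\Sigma-I_p\|_\infty=O_{\mathbb P}\big(\sqrt{(\log p)/n}\big).$$
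Also $\|\Omega e_j\|_1\le C\sqrt{s_\Omega}$ and $n(\Omega\hat\Sigma\Omega)_{jj}\sim\chi^2_n$. The diagonal entries of $\hat\Omega\hat\Sigma\hat\Omega^T$, $\hat\Omega\hat\Sigma\Omega$ and $\Omega\hat\Sigma\Omega$ therefore tend to one in probability, uniformly in $j$. Hence
$$\mathbb E\big[\|(\hat\Omega-\Omega)X^T\epsilon\|^2/n\ \big|\ X\big]=\operatorname{tr}\{(\hat\Omega-\Omega)\hat\Sigma(\hat\Omega-\Omega)^T\}=o_{\mathbb P}(p).$$
Thus $\|u-W\|=o_{\mathbb P}(\sqrt p)$, and the claim follows from (6) and (7). □

From now on $\Sigma=I_p$. An event is called *likely* if its probability is $1-o(1/\gamma)$, uniformly over $\mathcal B_s$. Let $\mathcal F$ be the $\sigma$-field generated by $(Y,\hat S,X_{\hat S},V)$. The vectors $\tilde\beta$, $r$ and $\hat\beta^d$ are $\mathcal F$-measurable, and $\mathcal F$ and $\Gamma$ together determine the data. Let $\mathbb P^*_\beta$ be the law that agrees with $\mathbb P_\beta$ on $\mathcal F$ and under which $\Gamma$ is standard Gaussian given $\mathcal F$.

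**Lemma 2.** *Under Assumption 2, the total variation distance between $\mathbb P_\beta$ and $\mathbb P_\beta^*$ is $O(\rho_n)$, uniformly over $\mathcal B_s$.*

*Proof.* We first take $\beta=0$, so that $X$ and $Y$ are independent, and use restricted Lassos as in Wainwright (2009). For a fixed set $S$, let $r^S$ be the residual of the Lasso computed from $(Y,X_S)$. All these Lasso solutions are almost surely unique (Tibshirani, 2013). Up to a null set, $\hat S=S$ holds exactly when the restricted solution has support $S$ and $\|X_{S^c}^Tr^S\|_\infty\le n\lambda/2$. In that case $r=r^S$. Given $(Y,X_S)$, the matrix $Q(r^S)^TX_{S^c}$ is standard Gaussian and independent of $X_{S^c}^Tr^S$. Hence $\mathbb P_0=\mathbb P_0^*$.

For general $\beta$, the likelihood ratio with respect to $\mathbb P_0$ is $\exp\{(\|Y\|^2-\|Y-X\beta\|^2)/2\}$. The component of $Y-X\beta$ along $r$ is $\mathcal F$-measurable. The remaining component is
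$$Q^T(Y-X\beta)=y_0-\Gamma\beta_J,\qquad y_0:=Q^TX_{\hat S}(\tilde\beta-\beta)_{\hat S},$$
and $y_0$ is $\mathcal F$-measurable. Given $\mathcal F$, the law of $\Gamma$ under $\mathbb P_\beta$ is thus the standard Gaussian law tilted by $\exp(-\|y_0-\Gamma\beta_J\|^2/2)$.

Put $t=\|\beta_J\|$. If $t=0$, the tilt has no effect. Otherwise it changes only the law of $\Gamma\beta_J/t$, from $\mathcal N(0,I_{n-1})$ to
$$\mathcal N\Big(\frac{t\,y_0}{1+t^2},\ \frac{I_{n-1}}{1+t^2}\Big).$$
The Kullback–Leibler divergence of this law from the standard one is at most $(t^2\|y_0\|^2+nt^4)/2$. By (1), $t^2\le Cs\log p/n$ and $\|y_0\|^2\le Cs\log p$ with probability $1-O(1/p)$. The divergence is then at most $C\rho_n^2$, and Pinsker's inequality completes the proof. □

The next lemma uses one column from each of several blocks, as in the sparse regression codes of Venkataramanan et al. (2014). It combines a second moment bound with concentration, an idea due to Frieze (1990).

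**Lemma 3.** *Let $\gamma\to\infty$ with $\gamma\le\sqrt n$. Fix $0<\kappa<1/2$ and $0<b<\kappa/(1-\kappa)$. Let $H$ be a standard Gaussian $m\times N$ matrix, where $m\in\{n-2,n-1\}$ and $N\ge p/(10\log\gamma)$. Then, with probability $1-o(1/\gamma)$ uniformly in $N$,*
$$\min_{x\in\mathcal X_\kappa}\|Hx\|\le\sqrt n\,\gamma^{-b}.$$

*Proof.* Choose $b'>b$ and $\zeta\in(0,1)$ such that $b'<\kappa'/(1-\kappa')$, where $\kappa'=(1-\zeta)\kappa$. Put $\theta=\gamma^{-b'}$, $k=\lfloor\kappa n\rfloor$ and $M=\lfloor N/k\rfloor\ge\gamma^{1-o(1)}$. Since $b'<1$, we have $M\ge1/\theta$ for large $n$, and $n\theta^2\ge\gamma^{2-2b'}\to\infty$.

*Step 1: Two moments.* Take $k$ disjoint blocks of $M$ coordinates. Form a random vector $t$ by choosing one coordinate uniformly in each block and giving it an independent uniform value in $[1,2]$. Then $x=t/\|t\|$ lies in $\mathcal X_\kappa$. Define
$$\Xi=\mathbb E_x\exp\{-\|Hx\|^2/(2\theta^2)\}.$$
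Let $(t',x')$ be an independent copy of $(t,x)$, and let $q=x^Tx'$. Gaussian integration gives
$$\mathbb E\,\Xi=(1+\theta^{-2})^{-m/2},\qquad \frac{\mathbb E\,\Xi^2}{(\mathbb E\,\Xi)^2}=\mathbb E\Lambda,\qquad \Lambda:=\Big(1-\frac{q^2}{(1+\theta^2)^2}\Big)^{-m/2}.$$
Let $K\sim\mathrm{Bin}(k,1/M)$ be the number of coordinates shared by the two supports. Then
$$0\le q\le\frac{4K}k,\qquad 1-q^2=\frac{\mathrm{dist}(t',\mathbb Rt)^2}{\|t'\|^2}\ge\frac{k-K}{4k}.$$

*Step 2: The range $K\le(1-\zeta)k$.* Here $1-q^2\ge\zeta/4$, so $\Lambda\le\exp(2mq^2/\zeta)\le\exp(C_1K^2/k)$ for a constant $C_1$. Let $l_0=2e^{1+C_1}k/M$. If $K\le l_0$, then $\Lambda\le\exp(Cn/M^2)\le\exp(Cn\theta^2)$. For $l_0<l\le k$,
$$\mathbb P(K=l)\,e^{C_1l^2/k}\le\Big(\frac{e^{1+C_1}k}{lM}\Big)^l\le2^{-l}.$$
This range contributes at most $\exp(Cn\theta^2)+1$ to $\mathbb E\Lambda$.

*Step 3: The range $K>(1-\zeta)k$.* This event has probability at most $2^kM^{-(1-\zeta)k}$. Condition on $t$ and on the support of $t'$, with $K=l$, and put $h=\sqrt{1-q^2}$.

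The restriction of $t'$ to the shared coordinates is uniform on $[1,2]^l$. If $h\le y$, it lies within distance $2y\sqrt k$ of a fixed line. In any dimension, a ball of radius $R$ has volume at most $e^{\pi R^2}$, because $\int e^{-\pi\|x\|^2}dx=1$. The cube has diameter at most $\sqrt k$, so scaling gives
$$\mathbb P(h\le y)\le\sqrt k\,e^{4\pi k}\,y^{l-1}\le C^ny^{l-1}\qquad\text{for all }y>0 .$$
Since $\Lambda\le2^{m/2}\max(h,\theta)^{-m}$, its conditional mean is at most
$$2^{m/2}\sum_{i\ge0}(2^i\theta)^{-m}\,\mathbb P(h\le2^{i+1}\theta)\le C^n\theta^{-(n-l)}.$$
This range therefore contributes at most
$$C^nM^{-(1-\zeta)k}\,\theta^{-\{n-(1-\zeta)k\}}\le\gamma^{-n\{\kappa'-b'(1-\kappa')-o(1)\}}\to0 .$$

*Step 4: Concentration.* By Steps 2 and 3 and the Paley–Zygmund inequality, $\Xi\ge\mathbb E\,\Xi/2$ with probability at least $\exp(-Cn\theta^2)$. On this event, $\mu(H):=\min_{x\in\mathcal X_\kappa}\|Hx\|$ satisfies
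$$\mu(H)^2\le2\theta^2\log(2/\mathbb E\,\Xi)\le Cn\theta^2\log\gamma .$$
The function $\mu$ is 1-Lipschitz in the Frobenius norm, so $\mathbb P(|\mu-\mathbb E\mu|\ge y)\le2e^{-y^2/2}$. Comparing the two probabilities gives $\mathbb E\mu\le C\theta\sqrt{n\log\gamma}$. A second use of concentration gives $\mu\le\mathbb E\mu+\theta\sqrt n\le\sqrt n\gamma^{-b}$, except with probability at most $2e^{-n\theta^2/2}=o(1/\gamma)$. □

*Proof of Theorem 2.* For part 1, set $a=1$. Fix $\kappa_1\in(0,1/2)$ and $\kappa_2\in(\kappa(a),1/2)$, and choose $b$ with
$$1-a/2<b<\kappa_2/(1-\kappa_2).$$
We analyze $\hat\beta^\star$. By Lemma 2, working under $\mathbb P^*_\beta$ changes every probability by only $o(1/\gamma)$.

*Step 1: Properties of $V$.* Since $V=W+\Delta-\sqrt n(\tilde\beta-\beta)$, the bounds (1) make it likely that
$$\|V-W\|^2\le C(p\rho_n^2+s\log p)=o(\eta^3p).$$
Recall that $W=(\|\epsilon\|/\sqrt n)g$ with $g$ standard Gaussian. By Chebyshev's inequality, it is likely that $|\|W\|^2/p-1|\le1/10$, that $\sum_jW_j^4\le4p$, and that at most $2\eta p$ coordinates have $|W_j|<2\eta$. We also have $\|W_T\|^2\le(|T|\sum_jW_j^4)^{1/2}$ for every $T$. The following $\mathcal F$-measurable event is therefore likely:
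$$|\hat S|\le\frac{\eta p}2,\quad \|X_{\hat S}\|_{op}\le C\sqrt n,\quad \frac{3p}4\le\|V\|^2\le2p,\quad |J_0|\ge(1-4\eta)p,\quad \max_{|T|\le3\eta p}\|V_T\|^2\le C\sqrt\eta\,p .$$
We condition on $\mathcal F$ and assume this event. Then $|D^c|\le3\eta p$ and $\|V_D\|^2\ge p/2$.

*Step 2: The size of $z$.* Write
$$z=z_0+(y+\Gamma c_1)+\Gamma c_2,\qquad z_0=Q^TX_{D^c}(V+\nu)_{D^c}.$$
It is likely that $\|\nu\|^2\le2\tau^2p$. For any given vector $w$ independent of $\Gamma$, it is likely that $\|\Gamma w\|\le2\sqrt n\|w\|$. Treating $\hat S$ and $A_1\cup A_2$ separately, we find that the bounds
$$\|z_0\|\le C\eta^{1/4}\sqrt{np},\qquad \|y\|\le C\sqrt{np}$$
are likely.

Given the split and $y$, the variables $\xi_j$, $j\in A_1$, are independent standard normals. They are also independent of the standard Gaussian matrix $Q(y)^T\Gamma_{A_1}$. It is thus likely that $|A_1'|\ge\eta p/10$, and Lemma 3 applies with $\kappa=\kappa_1$ and exponent $\kappa_1$. We have $\xi^Tx\ge\|x\|_1\ge c\sqrt n$, and $y+\Gamma c_1$ is orthogonal to $y$. Hence it is likely that
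$$\|c_1\|\le C\sqrt p,\qquad \|y+\Gamma c_1\|=\|Q(y)^T\Gamma c_1\|\le C\gamma^{-\kappa_1}\sqrt{np}.$$

The signs of $V$ are $\mathcal F$-measurable, so the signed columns in $A_2$ are standard Gaussian. In the definition of $c_2$, the numerator is at most $Cp$ in absolute value and the denominator is at least $c\eta\sqrt n$. By Lemma 3, $\|\Gamma c_2\|\le Cp\gamma^{-b}/\eta$ is likely. Altogether, it is likely that
$$\|z\|\le C\sqrt{np}\,\big(\eta^{1/4}+\gamma^{1/2-b}\log\gamma\big). \tag{10}$$

*Step 3: The loss.* We have $V^Tf=0$, so (3) and (5) give $\|Xf\|\le\|z\|$. If $a>1$, then by (1) and (10) it is likely that
$$L_n(\hat\beta^\star)^{1/2}\le L_n(\tilde\beta)^{1/2}+\|z\|/n\le C(\gamma^{1/2}+\gamma^{1-b}\log\gamma)\le\gamma^{a/2}.$$

If $a=1$, then $b>1/2$, and (10) gives $\|z\|^2\le C\sqrt\eta\,np$. The matrix $H$ is standard Gaussian with $n-1$ rows and $(1-o(1))p$ columns. It is thus likely that its smallest singular value is at least $\sqrt p/2$. It is also likely that $R^2\ge\tau^2p/2=\eta^{1/4}n/2$. On these events, the pseudo-inverse $H^+$ satisfies
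$$\|H^+z\|^2\le C\sqrt\eta\,n\le R^2 ,$$
and so $Xf=0$ by (5). For part 1, we replace $\hat\beta^\star$ by $\tilde\beta$ whenever $Xf\ne0$. This changes probabilities by $o(1/\gamma)$ and makes the fitted values always equal to those of the Lasso.

*Step 4: The dense correction preserves normality.* Condition also on the split. The vector $z$ depends on $\Gamma_D$ only through $\Gamma_DV_D$, so it is independent of $H=\Gamma_DU$. By rotation invariance of $H$, the triple $(z,HO,R)$ is independent of $O$. Given $R$, the vector $O\hat w$ is therefore uniform on the sphere of radius $R$, which means that $O\hat w\sim\mathcal N(0,\tau^2I)$.

It follows that $\nu_j+d_j$ has conditional law $\mathcal N(0,\tau^2)$ for $j\notin D$, and
$$\mathcal N\big(0,\ \tau^2(1-V_j^2/\|V_D\|^2)\big)\qquad\text{for }j\in D .$$
Since $V_j^2\le C\log p$ and $\|V_D\|^2\ge p/2$, both laws are within $O(\log p/p)=o(1/\gamma)$ of $\mathcal N(0,\tau^2)$ in total variation. Up to this error, we are adding independent $\mathcal N(0,\tau^2)$ noise to the $\mathcal F$-measurable variable $\sqrt n(\hat\beta^d_j-\beta_j)$. By (2),
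$$\delta_n\big(\hat\beta^d+(\nu+d)/\sqrt n;\ 1+\tau^2\big)=o(1/\gamma). \tag{11}$$
Replacing the variance $1+\tau^2$ by $1$ adds $O(\tau^2)=o(1/\gamma)$.

*Step 5: The sparse corrections rarely touch a given coordinate.* Given $\mathcal F$, a coordinate belongs to $A_i$ with probability at most $|A_i|/|J_0|$. Given also the split and $y$, the columns indexed by $A_1$ are exchangeable, and so are the signed columns indexed by $A_2$. Each member of $A_i$ is therefore selected with probability at most $\kappa_in/|A_i|$. Hence, for every $j$,
$$\mathbb P^*_\beta(c_{1,j}+c_{2,j}\ne0\mid\mathcal F)\le\frac{(\kappa_1+\kappa_2)n}{(1-4\eta)p}.$$
Outside this event, $\hat\beta^\star_j$ equals the $j$th coordinate of the estimator in (11). We conclude that $\limsup\gamma\,\delta_n(\hat\beta^\star)\le\kappa_1+\kappa_2$.

Finally, let $\kappa_1\downarrow0$ and $\kappa_2\downarrow\kappa(a)$ sufficiently slowly with $n$. The resulting estimator keeps the loss guarantee and has $\limsup\gamma\,\delta_n\le\kappa(a)$. Theorem 1 gives the matching lower limit. □

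The last proof needs one more bound on Gaussian matrices.

**Lemma 4.** *Let $G$ be a standard Gaussian $m\times N$ matrix with $m,N\asymp n$. Let $e$ be a fixed nonzero vector and $1\le k=o(n)$. With probability tending to one,*
$$\|G(x+\omega)\|\ge(\sqrt m-o(\sqrt n))\,\|x+\omega\|-\sqrt N\,\mathrm{dist}(x,\mathbb Re)$$
*simultaneously for all $x$ and $\omega$ with $\|\omega\|_0\le k$ and $\max(\|x\|,\|\omega\|)\le\|x+\omega\|$.*

*Proof.* The inequality of Gordon (1988), with Gaussian concentration, states the following. If $\mathcal T$ is a closed subset of the unit sphere with Gaussian width $w(\mathcal T)$, then $\min_{y\in\mathcal T}\|Gy\|\ge\sqrt{m-1}-w(\mathcal T)-t$ with probability at least $1-e^{-t^2/2}$.

The admissible unit vectors $x+\omega$ with $\mathrm{dist}(x,\mathbb Re)\le h$ form a set of width at most $1+h\sqrt N+C\sqrt{k\log(3N/k)}$. Take $t=n^{1/4}$ and a union bound over $h\in\{1/n,2/n,\dots,1\}$. The claim follows by homogeneity. □

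*Proof of Theorem 3.*

*Part 1.* Apply Lemma 1 with $\delta=\max\{\delta_n(\hat\beta;v),1/n\}$. With probability tending to one, $\omega=u-\bar u$ has at most $k=\lceil\sqrt\delta\,p\rceil=o(n)$ nonzero entries. Clipping ensures that $\max(\|\bar u\|,\|\omega\|)\le\|u\|$. Define
$$\alpha=\frac{g^T\bar u}{\|g\|\sqrt p},\qquad t=\frac{\mathrm{dist}(\bar u,\mathbb Rg)}{\sqrt p}.$$
Lemma 1 gives $\mathbb E(\alpha^2+t^2)\to v$ and $\mathbb E(\alpha\|W\|/\sqrt p)\to1$. Since $\|W\|/\sqrt p\to1$ in $L^2$, we obtain
$$\mathbb E\alpha\to1,\qquad \limsup\mathbb Et\le\sqrt{v-1}. \tag{12}$$

The loss is bounded in probability, so $\|G\omega\|\le\|Gu\|+\|G\|_{op}\|\bar u\|=O_{\mathbb P}(n)$. Lemma 4 with $x=0$ gives $\|\omega\|=O_{\mathbb P}(\sqrt n)$. Also $\max_{|T|\le k}\|g_T\|^2\le(k\sum_jg_j^4)^{1/2}=o_{\mathbb P}(n)$. Thus $g^T\omega=o_{\mathbb P}(n)$, and
$$g^Tu/n=\gamma_0\alpha+o_{\mathbb P}(1).$$
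Conditionally on $g$, Lemma 4 with $e=g$ and $x=\bar u$ gives
$$\|Gu\|/n\ge\sqrt{\gamma_0(\alpha^2+t^2)}-\gamma_0t-o_{\mathbb P}(1).$$
By (6), we get $\psi(\alpha,t)\le\sqrt\ell+o_{\mathbb P}(1)$, where
$$\psi(\alpha,t):=\Big\{\gamma_0^2\alpha^2+\gamma_0\big(\sqrt{\alpha^2+t^2}-\sqrt{\gamma_0}\,t\big)_+^2\Big\}^{1/2}.$$
The variables $\psi(\alpha,t)$ are bounded in $L^2$, so $\limsup\mathbb E\psi(\alpha,t)\le\sqrt\ell$. The function $\psi$ is convex, being the Euclidean norm of two nonnegative convex functions. It is nonincreasing in $t$ because $\gamma_0>1$. Jensen's inequality and (12) now give $\sqrt\ell\ge\psi(1,\sqrt{v-1})=\sqrt{F(v)}$.

*Part 2.* Use (4) with $D=J$, $\tau^2=v-1$ and $f_0=V+\nu$, and work under $\mathbb P_\beta^*$. By (1), $\|V\|^2/p$, $\|V_J\|^2/p$ and $\|r\|^2/n$ tend to one in probability. Step 4 of the preceding proof therefore applies up to (11), which gives $\delta_n(\hat\beta^\star;v)\to0$.

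The vector $\nu$ is now supported on $\hat S$. By (1), the first term of (3) is $(1+o_{\mathbb P}(1))p^2$, and $\|z\|=(1+o_{\mathbb P}(1))\sqrt{np}$. Also $R=(\tau+o_{\mathbb P}(1))\sqrt p$. Since $\gamma_0>1$, the matrix $H$ has a nontrivial kernel with probability tending to one. By (5) and the minimax theorem,
$$\|Q^TXf\|=\max_{\|x\|\le1}\{x^Tz-R\|H^Tx\|\}.$$
Conditionally on $z$, apply Lemma 4 to $H^T$ with $e=z$ and $\omega=0$. For a unit vector $x$ at angle $\varphi\in[0,\pi]$ from $z$, it gives $\|H^Tx\|\ge\sqrt p-\sqrt n\sin\varphi-o(\sqrt n)$. Hence
$$\|Q^TXf\|\le\max_\varphi\big\{\sqrt{np}(\cos\varphi+\tau\sin\varphi)-\tau p\big\}_++o_{\mathbb P}(n)=\big(\sqrt{npv}-\tau p\big)_++o_{\mathbb P}(n).$$
It follows that $\|Xf\|^2/n^2\le F(v)+o_{\mathbb P}(1)$. Since $L_n(\tilde\beta)=o_{\mathbb P}(1)$, the same bound holds for $L_n(\hat\beta^\star)$. All the estimates are uniform over $\mathcal B_s$. □
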